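# Gradient Play in $n$-Cluster Games with an Adaptive Zero-Order Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-order gradient play for $n$-cluster games, each agent submits a query for its whole cluster, and an oracle completes it with one query from every other cluster. We ask what happens if the oracle makes this choice after seeing the queries. Although it reports only true cost values, such an oracle can move the limit of the algorithm. Under a strengthened monotonicity condition, we determine exactly which limits it can enforce. In the Cournot game on which the algorithm was originally tested, they include the cartel outcome. We then show that rare exploration restores almost sure convergence to the Nash equilibrium against every oracle in smooth strictly monotone games. For strongly monotone games with $s$ times continuously differentiable costs, the mean squared error is $O(t^{-2(s-1)/(3s-1)})$, which is $O(t^{-2/5})$ for $s=2$. This exponent is optimal for gradient play with independently sampled, linear one-point estimations, over all common schedules of step sizes, random radii and weights that meet two mild consistency conditions. A strictly larger exponent is attained if the oracle ignores the queries or if each cluster shares its samples.

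## I. Introduction

Many multi-agent systems consist of teams that cooperate internally and compete with each other. Companies that own several factories and sell in one market are a typical case. Such systems are modeled by $n$-cluster games. Every agent has a local cost, every cluster wants to minimize the average cost of its members, and messages travel only inside the clusters.

With access to gradients, strongly monotone cluster games can be solved at a linear rate [2]. The gradient-free method in [3] uses two query points and reaches a neighborhood of the equilibrium. Tatarenko, Zimmermann and Adamy [1] proposed a procedure based on the one-point estimations of [4], [5], which requires no coordination of the queries. For strongly monotone games between single agents, the mean squared error of one-point methods has been improved from $O(t^{-1/3})$ [4] to the order $t^{-1/2}$ [6], [7]. This order cannot be improved for noisy values of costs with Lipschitz gradients [8].

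The model of [1] has a feature that games between single agents lack. Each agent queries a joint action of its entire cluster, so a cluster offers several actions at once. The oracle has to select one of them for each opponent, and [1] leaves this selection free. The choice looks harmless, since the queries of a cluster approach each other. However, their distance has the order of the query radius, and the gradient estimation divides by this radius. This leads to our question: *what can the oracle achieve by selecting after it has seen the queries, and what does protection against it cost?*

It is known that correlated exploration distorts learning in games [9]. Light and Wang [10] show that a prescribed correlation between price experiments leads to a conjectural variations equilibrium. The closest work is by Tang, Abdelgalil and Poveda [11]. There, a deceptive player adds a leaked signal to its own perturbation and so shifts the equilibrium. Defenses are outlined, but their analysis is left open. The adversary in [12] alters the observed costs. In our setting no agent deviates, the perturbations are independent, and no value is altered.

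We obtain the following results.

- For the algorithm of [1], we find the exact bound on the bias that selection can create. It gives a necessary condition and a sufficient condition for a point to be an enforceable limit. The two coincide under a strengthened monotonicity condition (Theorem 1).
- If the agents explore rarely, they converge to the Nash equilibrium against every oracle in smooth strictly monotone games. In strongly monotone games with smoothness of order $s\ge2$, the mean squared error is $O(t^{-\gamma})$ with $\gamma=2(s-1)/(3s-1)$. Against an oracle that ignores the queries, the same family of algorithms attains the larger exponent $2(s-1)/(3s-2)$ (Theorem 2).
- With independent samples, no common choice of step sizes, radius distributions and weights beats $\gamma$, provided that single updates vanish and the estimation is asymptotically exact on quadratic costs (Theorem 3). This bound concerns gradient play with linear one-point estimations and is not a bound for all algorithms.

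To our knowledge, these are the first convergence guarantees and the first lower bound for an oracle that selects adaptively. Rare experimentation is a classical device in payoff-based learning [13], and weighted combinations of radii go back to [14], [15]. Our contribution is their use against selection and the resulting sharp exponent.

Section II describes the game, the algorithm and the oracle. Section III studies the gradient estimations, and Section IV contains the main theorems. Section V treats the Cournot game of [1]. Section VI concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$. The inner product is $(\cdot,\cdot)$, the Euclidean norm is $\|\cdot\|$, and $\mathcal P_\Omega$ is the projection onto $\Omega$. The vector of ones is $\mathbf 1$, and $a^\pm=\max\{\pm a,0\}$. The gradient with respect to the action of cluster $k$ is $\nabla_k$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the quantities in Assumptions 1–3. They never depend on time or on the oracle.

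## II. Nash Equilibrium Seeking

### A. Problem Formulation

Cluster $i\in[n]$ consists of $n_i$ agents. Agent $j\in[n_i]$ controls a scalar $x_i^j$ and has the cost $J_i^j(x)$, where $x=(x_1,\dots,x_n)\in\Omega=\Omega_1\times\dots\times\Omega_n$. The cost of the cluster is $J_i=\frac1{n_i}\sum_jJ_i^j$. The game mapping is $\mathbf F=(\nabla_1J_1,\dots,\nabla_nJ_n)$.

**Assumption 1.** Each $\Omega_i\subset\mathbb R^{n_i}$ is a product of compact intervals and contains a known ball with center $p_i$ and radius $r_i>0$. We put $r=\min_ir_i$.

**Assumption 2.** For an integer $s\ge2$, each $J_i^j$ is $s$ times continuously differentiable near $\Omega$. On $\Omega$, its partial derivatives of orders $0,\dots,s$ are bounded by $L$.

**Assumption 3.** Cluster $i$ communicates through a doubly stochastic matrix $W_i=[w^i_{jl}]$ compatible with its graph, and $\|W_i-\frac1{n_i}\mathbf 1\mathbf 1^T\|\le\lambda<1$.

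These assumptions hold throughout. Assumption 3 is satisfied if the graph is connected and all edges and self-loops have positive weights. Unlike [1], we also require smoothness in the actions of the other clusters.

The mapping $\mathbf F$ is *strictly monotone* if $(\mathbf F(x)-\mathbf F(y),x-y)>0$ for $x\ne y$. It is *$\mu$-strongly monotone* if this product is at least $\mu\|x-y\|^2$. In either case the game has a unique Nash equilibrium $x^*$, characterized by $(\mathbf F(x^*),x-x^*)\ge0$ for all $x\in\Omega$ [16].

### B. Gradient Play and the Oracle

Each agent keeps a local variable $x_i^{(j)}(t)\in\Omega_i$, whose $j$th coordinate is its action. These actions form the joint action $x(t)$.

A *scheme* specifies, for every $t\ge1$, a step size $\alpha_t>0$, the distribution of a radius $\sigma\in[0,r]$, and a bounded weight $\omega=\omega_t(\sigma)$ with $\mathbb E\{\omega\sigma\}=1$. All agents use the same scheme. At time $t$, each agent draws a radius $\sigma_i^j$ and a direction $z_i^j$, which is uniform on the unit sphere of $\mathbb R^{n_i}$. Unless stated otherwise, all samples are independent of each other and of the past. The agent submits the query

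$$\hat x_i^{(j)}=x_i^{(j)}+\sigma_i^j\big(z_i^j-r_i^{-1}(x_i^{(j)}-p_i)\big).\tag{1}$$

This point is feasible, being a convex combination of $x_i^{(j)}$ and $p_i+r_iz_i^j$.

For each agent $(i,j)$ the oracle selects indices $l_k\in[n_k]$, $k\ne i$, and returns

$$\hat J_i^j=J_i^j\big(\hat x_i^{(j)},(\hat x_k^{(l_k)})_{k\ne i}\big)+\zeta_i^j.$$

Given the past, the samples and the selections, the noise $\zeta_i^j$ has mean zero and variance at most one. The replies are *exact*, as in [1], if $\zeta_i^j=0$. The update is

$$x_i^{(j)}(t+1)=\mathcal P_{\Omega_i}\Big\{\sum_lw^i_{jl}x_i^{(l)}(t)-\alpha_td_i^j\Big\},\qquad d_i^j=n_i\,\omega_t(\sigma_i^j)\,\hat J_i^j\,z_i^j.\tag{2}$$

The algorithm of [1] is the *fixed radius scheme*, in which $\sigma=\sigma_t$ is deterministic, $\omega=1/\sigma_t$, and

$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t\sigma_t<\infty,\qquad\sum_t\alpha_t^2/\sigma_t^2<\infty.\tag{3}$$

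Let $\mathcal F_t$ be the history before the samples of time $t$ are drawn, and let $\mathbb E_t=\mathbb E\{\cdot\,|\mathcal F_t\}$.

**Definition 1.** An (*adaptive*) *oracle* may base its selections on the game, the scheme, $\mathcal F_t$, the current samples and its own coin tosses. It is *oblivious* if, given $\mathcal F_t$, its selections are independent of the current samples.

We describe a scheme at time $t$ by the moments

$$A_t=\mathbb E|\omega|,\qquad M_t=\mathbb E\sigma,\qquad V_t=\mathbb E\omega^2.$$

The normalization $\mathbb E\{\omega\sigma\}=1$ gives $1/r\le A_t\le\sqrt{V_t}$.

### C. Running Averages

Let $\bar x_i(t)=\frac1{n_i}\sum_jx_i^{(j)}(t)$ and $g_i(t)=\frac1{n_i}\sum_j\mathbb E_td_i^j$. For $y\in\Omega$, put

$$D_t^2=\sum_{i,j}\|x_i^{(j)}(t)-\bar x_i(t)\|^2,\qquad U_t(y)=\sum_i\frac1{n_i}\sum_j\|x_i^{(j)}(t)-y_i\|^2.$$

Note that $\|x(t)-y\|^2=O(U_t(y))$ and $U_t(y)\le\|\bar x(t)-y\|^2+D_t^2$. The next two propositions follow the Lyapunov argument of [1], but they use only the conditional means and second moments of the estimations.

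**Proposition 1.** For every scheme, every oracle and every $y\in\Omega$,

$$\mathbb E_tD_{t+1}^2\le\lambda D_t^2+O(\alpha_t^2V_t),\tag{4}$$

$$\mathbb E_tU_{t+1}(y)\le U_t(y)-2\alpha_t(g(t),\bar x(t)-y)+O(D_t^2+\alpha_t^2V_t).\tag{5}$$

*Proof.* We have $\mathbb E_t\|d_i^j\|^2=O(V_t)$. The point $v_i^j=\sum_lw^i_{jl}x_i^{(l)}(t)$ lies in $\Omega_i$, so $\|x_i^{(j)}(t+1)-v_i^j\|\le\alpha_t\|d_i^j\|$. By Assumption 3,

$$D_{t+1}\le\lambda D_t+\alpha_t\Big(\sum_{i,j}\|d_i^j\|^2\Big)^{1/2}.$$

Now (4) follows from $(\lambda a+b)^2\le\lambda a^2+b^2/(1-\lambda)$.

The projection is non-expansive and $\|v_i^j-\bar x_i\|\le D_t$. Hence

$$\|x_i^{(j)}(t+1)-y_i\|^2\le\|v_i^j-y_i\|^2-2\alpha_t(d_i^j,\bar x_i-y_i)+D_t^2+2\alpha_t^2\|d_i^j\|^2.$$

Double stochasticity gives $\sum_j\|v_i^j-y_i\|^2\le\sum_j\|x_i^{(j)}(t)-y_i\|^2$. Averaging over $j$, summing over $i$ and applying $\mathbb E_t$, we get (5). ∎

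**Proposition 2.** Let $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2V_t<\infty$. Suppose that

$$(g(t),\bar x(t)-y)\ge\chi(\bar x(t))-O(\eta_t+A_tD_t)\tag{6}$$

for a point $y\in\Omega$, a continuous function $\chi$, and numbers $\eta_t\ge0$ with $\sum_t\alpha_t\eta_t<\infty$. Then:

1. almost surely, $x(t)$ does not converge to a point at which $\chi>0$;
2. if $\chi>0$ on $\Omega\setminus\{y\}$, then $x(t)\to y$ almost surely.

*Proof.* By (4), $\sum_t\mathbb ED_t^2<\infty$. Thus $\sum_tD_t^2<\infty$ and $x(t)-\bar x(t)\to0$ almost surely (a.s.). Since $2\alpha_tA_tD_t\le\alpha_t^2V_t+D_t^2$, inequalities (5) and (6) give

$$\mathbb E_tU_{t+1}(y)\le U_t(y)-2\alpha_t\chi(\bar x(t))+O(\alpha_t\eta_t+D_t^2+\alpha_t^2V_t).$$

We apply the Robbins–Siegmund theorem (see Appendix). Almost surely on the event $\sum_t\alpha_t\chi^-(\bar x(t))<\infty$, the sequence $U_t(y)$ converges and $\sum_t\alpha_t\chi^+(\bar x(t))<\infty$.

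Convergence to a point with $\chi>0$ would make the first sum finite and the second infinite. This proves 1). In case 2), we have $\chi\ge0$ by continuity, so $\liminf_t\chi(\bar x(t))=0$ a.s. By compactness, a subsequence of $\bar x(t)$ tends to $y$. The limit of $U_t(y)$ is therefore zero. ∎

## III. Gradient Estimations

We first compute the influence of the oracle on the fixed radius scheme. Let $z^1,\dots,z^m$ be independent and uniform on the unit sphere of $\mathbb R^m$, and let $e$ be a unit vector. Define

$$\kappa_m=m\,\mathbb E|(e,z^1)|,\qquad\theta_m=\mathbb E\max_{l\in[m]}(e,z^l),$$

$$\rho_i^j(x)=\kappa_{n_i}\sum_{k\ne i}\theta_{n_k}\|\nabla_kJ_i^j(x)\|,\qquad\rho_i(x)=\frac1{n_i}\sum_j\rho_i^j(x).$$

Here $\theta_1=0$ and $\theta_m>0$ for $m\ge2$. Thus $\rho_i$ vanishes in games between single agents.

**Proposition 3.** Under the fixed radius scheme and any oracle,

$$\mathbb E_td_i^j=\nabla_iJ_i^j(\bar x)+\beta_i^j+O(\sigma_t+D_t/\sigma_t),\qquad\beta_i^j=n_i\,\mathbb E_t\Big\{z_i^j\sum_{k\ne i}(\nabla_kJ_i^j(\bar x),z_k^{l_k})\Big\},\tag{7}$$

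and $\|\beta_i^j\|\le\rho_i^j(\bar x)$. For every $\mathcal F_t$-measurable unit vector $u$, some selection rule gives $\beta_i^j=\rho_i^j(\bar x)u$.

*Proof.* Put $c_k=\bar x_k-\sigma_tr_k^{-1}(\bar x_k-p_k)$. Then $c=\bar x+O(\sigma_t)$ and $\hat x_k^{(l)}=c_k+\sigma_tz_k^l+O(D_t)$. Write $z=z_i^j$, and let $Y$ be the sum over $k$ in (7). By Taylor's formula,

$$\hat J_i^j=J_i^j(c)+\sigma_t(\nabla_iJ_i^j(\bar x),z)+\sigma_tY+\zeta_i^j+O(\sigma_t^2+D_t).$$

Since $\mathbb Ez=0$ and $n_i\mathbb E\{zz^T\}=I$, we obtain (7).

Let $Y_{\max}$ and $Y_{\min}$ be the extreme values of $Y$ over all selections. Given $\mathcal F_t$, they are independent of $z$ and have the means $\pm\rho_i^j(\bar x)/\kappa_{n_i}$. Therefore, for each unit vector $u$,

$$(u,\beta_i^j)\le n_i\,\mathbb E_t\{(u,z)^+Y_{\max}-(u,z)^-Y_{\min}\}=\rho_i^j(\bar x).$$

This proves the norm bound. Equality holds if the oracle selects $Y_{\max}$ when $(u,z)>0$ and $Y_{\min}$ otherwise. Together with the norm bound, equality forces $\beta_i^j=\rho_i^j(\bar x)u$. ∎

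The bias $\beta_i^j$ does not decrease with the radius. For general schemes, it is controlled by the product $A_tM_t$, which equals one for a fixed radius. Put

$$B_t=\sum_{m=2}^{s-1}|\mathbb E\{\omega\sigma^m\}|+\mathbb E\{|\omega|\sigma^s\}.$$

We say that the clusters *share samples* if all agents of a cluster use the same pair $(\sigma,z)$, with different clusters remaining independent. Propositions 1 and 2 also hold in this case, as their proofs do not use independence between agents.

**Proposition 4.** For every scheme and every oracle,

$$\|g(t)-\mathbf F(\bar x(t))\|=O(\eta_t+A_tD_t)\tag{8}$$

with $\eta_t=B_t+A_tM_t$. If the oracle is oblivious, or if the clusters share samples, then (8) holds with $\eta_t=B_t+\mathbb E\{|\omega|\sigma\}M_t$.

*Proof.* Fix an agent $(i,j)$, and write $J,x,\hat x,\sigma,z$ for its cost, local variable, query and samples. Taylor's formula along (1) gives

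$$J(\hat x,\bar x_{-i})=\sum_{m=0}^{s-1}\sigma^mP_m(z)+O(\sigma^s).$$

The functions $P_m$ are bounded and do not depend on $\sigma$. Moreover, $P_0$ is constant, and $P_1(z)$ is $(\nabla_iJ(x,\bar x_{-i}),z)$ plus a constant. As $\sigma$ and $z$ are independent,

$$n_i\,\mathbb E_t\{\omega zJ(\hat x,\bar x_{-i})\}=\nabla_iJ(\bar x)+O(B_t+D_t).$$

It remains to bound $\mathbb E_t\{\omega zR(\hat x)\}$, where

$$R(w)=J\big(w,(\hat x_k^{(l_k)})_{k\ne i}\big)-J(w,\bar x_{-i}).$$

Let $\Sigma$ be the sum of the radii of all agents outside cluster $i$. It is independent of $(\sigma,z)$ and has mean $O(M_t)$. For every selection, both $R$ and its gradient are $O(D_t+\Sigma)$. The remaining term is thus $O(A_tD_t+A_tM_t)$, which proves the first claim.

For an oblivious oracle, $R(x)$ is conditionally independent of $(\sigma,z)$, so $\mathbb E_t\{\omega zR(x)\}=0$. The second claim then follows from $R(\hat x)-R(x)=O(\sigma(D_t+\Sigma))$ and $\mathbb E\{|\omega|\sigma\}\le rA_t$.

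With shared samples, the queries of one cluster differ by $O(D_t)$. Replacing any selection by the oblivious one $l_k=1$ therefore changes $\mathbb E_td_i^j$ by $O(A_tD_t)$. ∎

**Remark 1.** The convergence theorem of [1] assumes that $\sum_t\alpha_t\mathbb E_t\|e_i^j\|<\infty$ for the estimation errors $e_i^j$, and our results do not contradict it. For one-point estimations, however, the quantity that can be small is $\|\mathbb E_te_i^j\|$, whereas $\mathbb E_t\|e_i^j\|$ typically has the order $1/\sigma_t$. Propositions 2 and 4 confirm that, under our assumptions and strict monotonicity, the algorithm of [1] converges to $x^*$ if the oracle is oblivious.

## IV. Main Results

### A. Limits that the oracle can enforce

We call $y\in\Omega$ *enforceable* if there is an oracle with exact replies under which $x(t)\to y$ a.s. from every initial state. Define

$$\Phi(x,\xi)=(\mathbf F(x),\xi)+\sum_i\rho_i(x)\|\xi_i\|,\qquad\mathcal S=\{y\in\Omega:\ \Phi(y,x-y)\ge0\ \text{ for all }x\in\Omega\}.$$

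An interior point $y$ belongs to $\mathcal S$ if and only if $\|\nabla_iJ_i(y)\|\le\rho_i(y)$ for all $i$.

**Theorem 1.** Let the agents use a fixed radius scheme satisfying (3).

1. Under every oracle, almost surely, the limit of $x(t)$ belongs to $\mathcal S$ whenever it exists.
2. If $\Phi(x,x-y)>0$ for all $x\in\Omega\setminus\{y\}$, then $y$ is enforceable.
3. The set of enforceable points is exactly $\mathcal S$ if
$$(\mathbf F(x)-\mathbf F(y),x-y)+\sum_i(\rho_i(x)-\rho_i(y))\|x_i-y_i\|>0\quad\text{for all }x\ne y\text{ in }\Omega.\tag{9}$$

Condition (9) holds, in particular, if $\mathbf F$ is $\mu$-strongly monotone and $(\rho_1,\dots,\rho_n)$ has a Lipschitz constant smaller than $\mu$.

*Proof.* Here $A_t=1/\sigma_t$ and $V_t=1/\sigma_t^2$. By (3), we may use Proposition 2 with $\eta_t=\sigma_t$.

1) Fix $w\in\Omega$. The norm bound in Proposition 3 gives (6) for the point $w$ with $\chi(x)=-\Phi(x,w-x)$. So, a.s., there is no limit $y$ with $\Phi(y,w-y)<0$. Let $w$ range over a countable dense subset of $\Omega$ and use continuity of $\Phi$.

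2) For all agents of cluster $i$, let the oracle use the rule from Proposition 3 with $u=(\bar x_i-y_i)/\|\bar x_i-y_i\|$, or with any unit vector if $\bar x_i=y_i$. Then (6) holds with $\chi(x)=\Phi(x,x-y)$, and Proposition 2 gives $x(t)\to y$ a.s.

3) The left side of (9) equals $\Phi(x,x-y)-\Phi(y,x-y)$. Hence every $y\in\mathcal S$ satisfies the condition in 2). The converse is 1). The final statement follows from the Cauchy–Schwarz inequality. ∎

**Remark 2.** Steering is possible without (9) as well. Let $\mathbf F$ be $\mu$-strongly monotone, let $x^*$ be interior, and let $\rho_i(x^*)>0$ for all $i$. We have

$$\Phi(x,x-y)\ge\big(\mu\|x-y\|+\min_i\rho_i(x)-\|\mathbf F(y)\|\big)\|x-y\|.$$

For $y=x^*$, the bracket has a positive minimum over $x\in\Omega$. By continuity, the same holds for nearby $y$. Hence a whole neighborhood of $x^*$ is enforceable.

### B. Rare exploration

By Proposition 4, we need $A_tM_t\to0$. This is achieved if most agents submit their unperturbed local variables, so that the oracle usually has only nearly identical queries to choose from.

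Let $c_1,\dots,c_{s-1}$ solve the Vandermonde system $\sum_kc_kk=1$ and $\sum_kc_kk^m=0$ for $2\le m\le s-1$. Given a probability $q_t$ and a length $\delta_t\le r/(s-1)$, the *rare exploration scheme* is

$$(\sigma,\omega)=\begin{cases}(0,0)&\text{with probability }1-q_t,\\[2pt]\Big(k\delta_t,\ \dfrac{(s-1)c_k}{q_t\delta_t}\Big)&\text{with probability }\dfrac{q_t}{s-1},\quad k\in[s-1].\end{cases}\tag{10}$$

For $s=2$, an agent forms the estimation of [1] with probability $q_t$ and divides it by $q_t$. Otherwise it only averages with its neighbors.

**Theorem 2.** Let the agents use (10) with

$$\alpha_t=\frac{\alpha_0}t,\qquad\delta_t=\frac r{s-1}\,t^{-\frac1{3s-1}},\qquad q_t=t^{-\frac{s-1}{3s-1}}.$$

1. If $\mathbf F$ is strictly monotone, then $x(t)\to x^*$ a.s. under every oracle.
2. If $\mathbf F$ is $\mu$-strongly monotone and $\alpha_0\mu\ge1$, then under every oracle
$$\mathbb E\|x(t)-x^*\|^2=O(t^{-\gamma}),\qquad\gamma=\frac{2(s-1)}{3s-1},$$
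where the constant also depends on $\mu$ and $\alpha_0$.
3. Suppose that the oracle is oblivious or that the clusters share samples. With $\delta_t=\frac r{s-1}t^{-1/(3s-2)}$ and $q_t=t^{-(s-2)/(3s-2)}$ instead, both statements hold with $\gamma$ replaced by $\frac{2(s-1)}{3s-2}$.

*Proof.* The scheme (10) satisfies $\mathbb E\{\omega\sigma\}=1$ and

$$A_t=O(\delta_t^{-1}),\quad M_t=O(q_t\delta_t),\quad V_t=O(q_t^{-1}\delta_t^{-2}),\quad B_t=O(\delta_t^{s-1}),\quad\mathbb E\{|\omega|\sigma\}=O(1).$$

Thus (8) holds with $\eta_t=\delta_t^{s-1}+q_t$, and the chosen parameters give

$$\eta_t^2+\alpha_tV_t=O(t^{-\gamma}).\tag{11}$$

In particular, $\sum_t\alpha_t\eta_t$ and $\sum_t\alpha_t^2V_t$ are finite. The function $\chi(x)=(\mathbf F(x),x-x^*)$ is positive for $x\ne x^*$. Hence 1) follows from Proposition 2.

Under strong monotonicity, $\chi(x)\ge\mu\|x-x^*\|^2$. By (8) and Young's inequality,

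$$-2(g(t),\bar x(t)-x^*)\le-\mu\|\bar x(t)-x^*\|^2+O(\eta_t^2+V_tD_t^2).$$

Write $U_t=U_t(x^*)$ and recall that $\|\bar x(t)-x^*\|^2\ge U_t-D_t^2$. From (4) and (11) we get $\mathbb ED_t^2=O(t^{-1-\gamma})$. Since $\alpha_tV_t$ is bounded and $\mu\alpha_t\ge1/t$, inequality (5) yields

$$\mathbb EU_{t+1}\le(1-1/t)\,\mathbb EU_t+O(t^{-1-\gamma}).$$

Multiplying by $t$ and summing, we obtain $t\,\mathbb EU_{t+1}=O(t^{1-\gamma})$. This proves 2).

In case 3), estimate (8) holds with $\eta_t=\delta_t^{s-1}+q_t\delta_t$. The new parameters give (11) with the new exponent, and the rest of the proof is unchanged. ∎

For $s=2$, the scheme in part 3) is that of [1] with $\sigma_t=rt^{-1/4}$. It attains the order $t^{-1/2}$ known from games between single agents. Part 2) gives only $t^{-2/5}$. We show next that this loss cannot be removed by a better scheme.

### C. A matching lower bound

Consider two clusters of two agents, with $\Omega_i=[-1,1]^2$, $p_i=0$, $r_i=1$, $W_i=\frac12\mathbf 1\mathbf 1^T$ and zero initial states. For a given scheme with independent samples, let

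$$\mathcal R_t=\sup\mathbb E\|x(t)-x^*\|^2.$$

The supremum is taken over all oracles with exact replies and all $\frac12$-strongly monotone games satisfying Assumption 2 with $L=8$. Theorem 2 provides a scheme with $\mathcal R_t=O(t^{-\gamma})$.

**Theorem 3.** There is a constant $c>0$, depending only on $s$, such that every scheme with

$$\mathbb E\{\omega_t(\sigma)\sigma^2\}\to0\qquad\text{and}\qquad\alpha_t\sup|\omega_t|\to0\tag{12}$$

satisfies $\limsup_{t\to\infty}t^\gamma\mathcal R_t\ge c$, where $\gamma=2(s-1)/(3s-1)$.

The first condition in (12) makes the estimation asymptotically unbiased for a quadratic cost of the cluster's own action. The second says that single updates vanish. Both hold for the schemes of Theorem 2. Apart from (12), the dependence of the scheme on time is arbitrary.

*Proof.* We move the equilibrium by a small bump in the cost, as in the classical lower bound of [15]. We show that in each round either the oracle can hide the bump completely, or the bump is weak compared with the fluctuation of the update. The letter $C$ denotes constants depending only on $s$. We may assume that $\mathcal R_t\le t^{-\gamma}$ for all large $t$, since otherwise the upper limit is at least one.

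*Step 1: the games.* Fix a smooth, compactly supported function $H$ with $H(u)=u$ on $[-1,1]$. Let $K=2\max_{0\le m\le s}\sup|H^{(m)}|$. For $0<\varepsilon\le\min\{1/K,1/4\}$, put

$$\ell=(K\varepsilon)^{1/(s-1)}\in[\varepsilon,1],\qquad h(u)=\varepsilon\ell H(u/\ell).$$

Then $|h^{(m)}|\le\frac12$ for $0\le m\le s$, and

$$|h(u+w)-h(u-w)|\le K\varepsilon\min\{|w|,\ell\}.\tag{13}$$

With $e=(1,0)^T$, define the game $\Gamma_\varepsilon$ by

$$J_1^j(x)=5+\tfrac12\|x_1\|^2-h((e,x_1))+(e,x_2),\qquad J_2^j(x)=\tfrac12\|x_2\|^2.$$

Let $\Gamma_0$ be the same game with $h=0$. All these games are admissible, and their equilibria are $x^*=(\varepsilon e,0)$.

*Step 2: the oracle.* Fix an agent of cluster 1 with local variable $x$ and samples $\sigma,z$. Put $\tau=(e,z)$, so that $\mathbb E|\tau|=2/\pi$ and $\mathbb E\tau^2=1/2$. The query is $(1-\sigma)x+\sigma z$, and $(e,d)=2\omega\tau\hat J$. We compute the contribution of each term of the cost to $\mathbb E_t(e,d)$.

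The constant contributes zero. The quadratic term contributes $k_t(e,x)$, where $k_t=1-\mathbb E\{\omega\sigma^2\}$. The bump contributes a number $b$. By the symmetry of $\tau$ and (13),

$$|b|\le K\varepsilon Q_t,\qquad Q_t=\mathbb E\{|\omega|\min\{\sigma,\ell\}\}.$$

The last term depends on the selection. Let $G=|(e,\hat x_2^{(1)}-\hat x_2^{(2)})|$. We condition on everything except the sign of $(e,z_2^1)$ and use $|u+w|+|u-w|\ge2|w|$. This gives

$$\mathbb E_tG\ge\tfrac2\pi M_t.\tag{14}$$

Let the oracle select the query with the larger first coordinate with probability $\frac12(1+\vartheta\operatorname{sign}(\omega\tau))$, where $\vartheta\in[-1,1]$ is $\mathcal F_t$-measurable. The last term then contributes $\vartheta\frac2\pi A_t\,\mathbb E_tG$. By (14), the oracle can make this any number of modulus at most $A_tM_t/3$.

In rounds with $K\varepsilon Q_t\le A_tM_t/3$, the oracle chooses $\vartheta$ so as to cancel $b$. In all other rounds, and always in $\Gamma_0$, it takes $\vartheta=0$. It treats both agents of cluster 1 by this rule, with independent coins. The selections for cluster 2 do not matter.

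Consider a round without cancellation. We have $Q_t\le\ell A_t$, and $Q_t^2\le V_t\ell M_t$ by the Cauchy–Schwarz inequality. Therefore

$$Q_t^3\le\ell^2A_tM_tV_t\le3K\varepsilon\ell^2Q_tV_t.$$

Since $\frac32+\frac1{s-1}=\frac1\gamma$, it follows that

$$|b|\le C\varepsilon^{3/2}\ell\sqrt{V_t}\le C\varepsilon^{1/\gamma}\sqrt{V_t}.$$

*Step 3: a scalar recursion.* Put

$$u_t=(e,\bar x_1(t)),\qquad\Delta_t=-\frac{\alpha_t}2\sum_j(e,d_1^j),\qquad a_t=\alpha_tk_t,\qquad v_t=\alpha_t^2V_t.$$

The numbers $a_t$ and $v_t$ do not depend on the game. In each $\Gamma_\varepsilon$ with $\varepsilon\ge0$, we have

$$|\mathbb E_t\Delta_t+a_tu_t|\le C\varepsilon^{1/\gamma}\sqrt{v_t},\qquad v_t\le\mathbb E_t\Delta_t^2\le Cv_t.\tag{15}$$

The first estimate is Step 2. For the second, write $\Delta_t=-\alpha_t\sum_j\omega^j\tau^j\hat J_1^j$. The two variables $\omega^j\tau^j$ are independent and centered, with variance $V_t/2$. Since $|\hat J_1^j-5|\le5/2$, Minkowski's inequality shows that $(\mathbb E_t\Delta_t^2)^{1/2}$ lies between $(5-5/\sqrt2)\sqrt{v_t}$ and $(5+5/\sqrt2)\sqrt{v_t}$.

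The two local variables of cluster 1 have the same distribution, and $(e,x_1^{(1)})$ is a coordinate of the joint action. By convexity,

$$\mathbb E(u_t-\varepsilon)^2\le\mathcal R_t.\tag{16}$$

As $\sup|\omega_t|\ge1$, condition (12) implies $\alpha_t\to0$. Hence there is a $t_0$, independent of $\varepsilon$, such that $0<a_t\le0.01$ and $\alpha_t\|d_1^j\|\le1/8$ for $t\ge t_0$.

To handle the projection, fix an odd smooth function $\psi$ with $0\le\psi'\le1$ that is the identity on $[-\frac14,\frac14]$ and is constant on $[\frac12,\infty)$. Then

$$\psi(u_{t+1})=\psi(u_t+\Delta_t)\qquad\text{for }t\ge t_0.\tag{17}$$

Indeed, if $|u_t|\le3/4$, the projection does not change the first coordinates. Otherwise both arguments have the sign of $u_t$ and modulus greater than $1/2$.

*Step 4: the step sizes.* Consider $\Gamma_0$, and put $\phi=\psi^2$ and $m_t=\mathbb E\phi(u_t)\le\mathcal R_t$. On $[-1,1]$ we have $|u|\le4|\psi(u)|$, so $u\phi'(u)\le8\phi(u)$. For $|\Delta|\le1/8$, Taylor's formula gives

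$$\phi(u+\Delta)\ge\phi(u)+\phi'(u)\Delta+\Delta^2-C\Delta^2\,\mathbb I\{|u|>1/8\}.$$

By (16), $\Pr\{|u_t|>1/8\}\to0$. After enlarging $t_0$, we thus obtain from (15) and (17) that

$$m_{t+1}\ge(1-8a_t)m_t+v_t/2\qquad\text{for }t\ge t_0.\tag{18}$$

In particular, $m_{t_0+1}>0$ and $m_{t+1}\ge\exp(-9a_t)m_t$. Since $m_T\le T^{-\gamma}$ for large $T$, the difference $\sum_{t<T}a_t-\frac\gamma9\ln T$ is bounded below.

Now $\gamma\ge2/5$ gives $\frac\gamma9\ln2>0.03$. Hence $\sum_{N\le t<2N}a_t\ge0.03$ for infinitely many powers of two $N$. For each such $N\ge t_0$, choose $T\le2N$ with

$$0.03\le\sum_{N\le t<T}a_t\le0.04,$$

and put $\varrho^2=\sup_{t\ge N}\mathcal R_t$. Summing (18) over this window, we get

$$\sum_{N\le t<T}v_t\le2m_T+16\sum_{N\le t<T}a_tm_t\le3\varrho^2.\tag{19}$$

*Step 5: the shifted equilibrium cannot be maintained.* Take such an $N$ so large that $\varrho\le1$ and $\varepsilon=N^{-\gamma/2}$ is admissible in Step 1. Consider $\Gamma_\varepsilon$ with its oracle. By (16), $\mathbb E|u_t-\varepsilon|\le\varrho$ for $t\ge N$. The function $u\psi'(u)$ is Lipschitz and equals $\varepsilon$ at $u=\varepsilon$. Hence

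$$\mathbb E\{u_t\psi'(u_t)\}\ge\varepsilon-C\varrho,\qquad\mathbb E\psi(u_T)-\mathbb E\psi(u_N)\ge-2\varrho.$$

We expand (17) to second order, sum over $N\le t<T$, and use (15) with $\varepsilon^{1/\gamma}=N^{-1/2}$. This gives

$$-2\varrho\le-\sum_ta_t\,\mathbb E\{u_t\psi'(u_t)\}+CN^{-1/2}\sum_t\sqrt{v_t}+C\sum_tv_t.$$

The window has at most $N$ terms. By (19) and the Cauchy–Schwarz inequality, the right side is at most $-0.03\,\varepsilon+C\varrho$. Thus $\varrho\ge\varepsilon/C$, and

$$\sup_{t\ge N}t^\gamma\mathcal R_t\ge N^\gamma\varrho^2\ge C^{-2}.$$

Since $N$ can be arbitrarily large, the theorem follows. ∎

**Remark 3.** With noisy replies, subtracting a baseline does not help either. Suppose that each agent subtracts from its reply a uniformly bounded $\mathcal F_t$-measurable number computed by a common rule, such as its previous reply. Let the $\zeta_i^j$ be independent random signs. The conditional means in Step 2 do not change, and the noise alone gives $\mathbb E_t\Delta_t^2\ge v_t$. So (15) and the rest of the proof remain valid, with $c$ also depending on the bound for the baseline.

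## V. The Cournot Game

We now consider the example simulated in [1]. Two companies own four factories each. With $X_i=\sum_jx_i^j$, the cost of a factory is

$$J_i^j(x)=a_i^j(x_i^j)^2+b_i^jx_i^j+c_i^j-x_i^j(250-X_1-X_2).$$

The constants $c_i^j$ play no role below. The other parameters are as follows.

| | $a_i^j$ | $b_i^j$ | $\Omega_i$ |
|---|---|---|---|
| Company 1 | 5, 8, 4, 5 | 10, 11, 9, 12 | $[0,20]^4$ |
| Company 2 | 3, 7, 9, 2 | 10, 11, 12, 9 | $[0,10]^4$ |

The components of the game mapping satisfy

$$4F_i^j(x)=2a_i^jx_i^j+b_i^j-250+X_1+X_2+X_i.$$

The Nash equilibrium is $x_1^*\approx(11.53,7.14,14.54,11.33)$, $x_2^*\approx(10,8.80,6.79,10)$, with total output about $80.1$. The *cartel outcome* is the minimizer of $\sum_{i,j}J_i^j$ on $\Omega$. Its total output is about $70.6$.

**Proposition 5.** In this game, let the agents use any fixed radius scheme satisfying (3).

1. The set of enforceable points is exactly $\mathcal S$, and it contains the cartel outcome.
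2. Suppose that the oracle sorts the queries of each company by total output and pairs queries of equal rank. Then $x(t)$ converges a.s. to a point different from $x^*$.

The oracle in 2) knows nothing about the costs and uses each query in exactly one pair.

*Proof.* 1) For $k\ne i$ we have $\nabla_kJ_i^j=x_i^j\mathbf 1$. Hence $4\rho_i(x)=\Lambda X_i$ with $\Lambda=2\kappa_4\theta_4$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^4$ has the density $f(u)=\frac2\pi\sqrt{1-u^2}$, so $\kappa_4=\frac{16}{3\pi}$. Put $P(u)=\int_0^uf$. Symmetry and integration by parts give

$$\theta_4=\int_{-1}^1u(3P+4P^3)f\,du=\frac4{\pi^2}\int_{-1}^1(1-u^2)^2(1+4P^2)\,du.$$

From $f(u)\ge\frac2\pi(1-u^2)$ we get $P^2\ge\frac4{\pi^2}(u^2-\frac23u^4)$. Thus

$$1\ge\theta_4\ge\frac4{\pi^2}\Big(\frac{16}{15}+\frac{256}{135\pi^2}\Big)>0.51,\qquad\text{and so}\qquad1.73<\Lambda<3.4.$$

Let $\xi=x-y\ne0$ and $T_i=(\mathbf 1,\xi_i)$. Since $a_i^j\ge2$, four times the left side of (9) is at least

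$$\sum_i\big(4\|\xi_i\|^2+T_i^2-\Lambda|T_i|\,\|\xi_i\|\big)\ge(4-\Lambda^2/4)\|\xi\|^2>0.$$

By Theorem 1, the enforceable set is $\mathcal S$.

Now let $y$ be the cartel outcome. The optimality conditions say that $2a_i^jy_i^j+b_i^j$ equals $250-2(X_1+X_2)$ at interior coordinates and does not exceed it at full capacity. Their solution is

$$y_1\approx(9.889,\,6.118,\,12.486,\,9.689),\qquad y_2\approx(10,\,6.992,\,5.383,\,10),$$

with $38.18<X_1<38.19$ and $32.37<X_2<32.38$. At the six interior coordinates, $4F_i^j(y)=-X_{3-i}$. At the other two, $F_2^j(y)<0$ and $\xi_2^j\le0$ for every $x\in\Omega$. Therefore

$$4\Phi(y,\xi)\ge(\Lambda X_1-2X_2)\|\xi_1\|+(\Lambda X_2-\sqrt2X_1)\|\xi_2\|.$$

Both coefficients are positive because $\Lambda>1.73$. Hence $y\in\mathcal S$.

2) Let $e=\mathbf 1/2$. The total output of the query $\hat x_i^{(l)}$ is $2\sigma_t(e,z_i^l)+O(D_t)$ plus a term common to the company. Since $f$ is bounded, the ranking of the queries agrees with that of the numbers $(e,z_i^l)$, except with conditional probability $O(D_t/\sigma_t)$. We may therefore evaluate (7) with the latter ranking.

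The component of $z_i^j$ orthogonal to $e$ then averages to zero. The rank of an agent is uniform and independent of the order statistics, and the two companies are independent. This gives $\beta_i^j=\Theta\,\bar x_i^j\mathbf 1$, where $\Theta$ is the sum of the squared means of the order statistics of four samples from $f$. In particular, $\Theta\ge2\theta_4^2>1/2$.

Up to $O(\sigma_t+D_t/\sigma_t)$, the vector $g(t)$ thus equals $\tilde{\mathbf F}(\bar x(t))$, where $\tilde F_i^j(x)=F_i^j(x)+\Theta X_i/4$. This mapping is strongly monotone. Let $y$ solve its variational inequality. Proposition 2 with $\chi(x)=(\tilde{\mathbf F}(x),x-y)$ gives $x(t)\to y$ a.s. Finally, $y\ne x^*$, because $x_1^*$ is interior and $\tilde F_1^j(x^*)>0$. ∎

The limit in 2) is a conjectural variations equilibrium, as in [10]. Each company acts as if one more unit of its output caused $\Theta$ more units from its rival. Here this conjecture is produced by sorting alone.

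## VI. Conclusion

The freedom of a zero-order oracle to combine queries is enough to redirect gradient play in cluster games, even to a cartel, without a single false value. Rare exploration removes this influence in smooth strictly monotone games and needs no additional communication. In strongly monotone games, its exponent $2(s-1)/(3s-1)$ is the best possible among independently sampled schemes (1)–(2) that satisfy (12). Shared samples achieve a strictly larger exponent.

We have not determined the exact enforceable set when (9) fails. Our lower bound also leaves open what can be achieved by estimations that combine many replies in a nonlinear way.

## Appendix

We use the following form of the theorem of Robbins and Siegmund [17].

**Theorem 4.** Let $U_t$, $Y_t$, $Z_t$ be non-negative random variables adapted to a filtration $(\mathcal F_t)$, with $\mathbb E\{U_{t+1}|\mathcal F_t\}\le U_t+Y_t-Z_t$. Then, almost surely on the event $\sum_tY_t<\infty$, the sequence $U_t$ has a finite limit and $\sum_tZ_t<\infty$.
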